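\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Go}{\mathcal G^\circ}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\IC}{\mathrm{IC}}

\title{\bf Short Proofs and a Correction for Homogeneity Pursuit in Sparse Panel Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pooling the individuals of a panel helps only if the groups, and their number, can be recovered from the data. Zhu, Jin and Han (2026) cluster individual SCAD estimators and state three theorems: a weak oracle property, an oracle property, and consistency of a modified BIC for the number of groups. We derive the first two, at full strength and from fewer conditions, from a single identity. We give a short proof of the third when the weak oracle bound is assumed to hold on the clusters that the algorithm selects. Without that hypothesis the third theorem is false. We exhibit a Gaussian model that meets all the stated assumptions and in which the true number is selected with probability tending to zero. For $N$ individuals and $T$ periods, we show that the criterion is consistent when $N=o(\log T\log\log T)$, that this order is sharp, and that a penalty of $(\log T)/T$ per coefficient is consistent under the original assumptions alone.
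\end{abstract}

\section{Introduction}

A panel with a few latent groups can be fitted in three stages: estimate each individual separately, cluster the estimates, and refit each cluster. An information criterion then chooses the number of clusters. The first stage concerns sets of observations fixed in advance, whereas the later stages concern sets chosen by looking at the same data. This difference determines how large the penalty of the criterion has to be.

Several earlier works bear on this question. Su et al.\ (2016) and Liu et al.\ (2020) selected the number of latent groups by information criteria, and penalties of larger order than $1/T$ are familiar from that literature. Wang and Zhu (2024) used a modified BIC (mBIC) for sparse panels. Nishi (2025) reported simulations in which BIC selects too many groups. Hartigan (1978) studied the apparent structure created by clustering pure noise. Gao et al.\ (2024) showed that classical tests fail on clusters estimated from the same data. Arora and Wagle (2026) showed that BIC splits equal treatment effects once their number is of order $\log(NT)$. Theirs is the closest result we know to our counterexample.

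On the side of sparsity, Fan and Li (2001) introduced the SCAD penalty. Lv and Fan (2009) obtained a weak oracle property by solving the first-order equations of a general concave penalty. Kim et al.\ (2008) instead checked directly that the oracle least squares estimator minimizes the SCAD objective. Zhu et al.\ (2026), henceforth ZJH, combined SCAD with complete linkage and mBIC, and based their weak oracle property on the conditions of Lv and Fan (2009).

In this paper, we give short, self-contained proofs for the theory of ZJH. For their Theorems 1 and 2 we use the idea of Kim et al.\ (2008). It requires no existence theorem for nonlinear equations, no irrepresentable condition and no curvature condition. Their Theorem 3, the consistency of mBIC, needs more care, because ZJH base it on estimators that satisfy their Theorem 1. This convention has two readings.
\begin{itemize}
\item If the bound of Theorem 1 is \emph{assumed for the selected clusters}, the theorem is true. We prove it in Theorem \ref{t3}(a).
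\item If the bound is required only for each fixed cluster, which is what Theorem 1 provides, \emph{the theorem is false}, and we therefore cannot prove it at that strength. Theorem \ref{t4} gives the counterexample, and Theorem \ref{t3}(b) gives a replacement that is sharp in order.
\end{itemize}
The proofs of ZJH are in a supplement that we have not seen, so our comparisons refer to their main text.

Section 2 sets out the model and Section 3 the estimators. Section 4 states the positive results, Section 5 gives the counterexamples, and Section 6 concludes. All proofs are in the Supplementary Material at the end of this paper.

\section{Models}

For $i=1,\dots,N$, we observe
\[
Y_i=X_i\beta_i+\epsilon_i ,
\]
where $X_i\in\mathbb R^{T\times p}$ is a fixed design with standardized columns. The individuals are partitioned into true clusters $G_1,\dots,G_{K_0}$, and $\beta_i=\alpha_{G_k}$ for $i\in G_k$. The vectors $\alpha_{G_k}$ are distinct and sparse.

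\section{Estimation Procedure}

\subsection{Penalized Estimation}

Fix $a>2$. The SCAD penalty is given by $p_\lambda(0)=0$ and
\[
p_\lambda'(t)=\min\{\lambda,\ (a\lambda-t)_+/(a-1)\},\qquad t>0 .
\]
It equals $\lambda t$ on $[0,\lambda]$, is constant on $[a\lambda,\infty)$, and is $\lambda$-Lipschitz. The function $p_\lambda(|t|)+t^2/\{2(a-1)\}$ is convex, since its derivative is nondecreasing.

For a nonempty set $G$ of individuals, let $X_G,Y_G,\epsilon_G$ be the stacked arrays and let $n_G=|G|T$. A SCAD estimator $\hat\alpha_G$ is a local minimizer of
\[
Q_G(\theta)=\frac{1}{2n_G}\|Y_G-X_G\theta\|_2^2+\sum_{j=1}^p p_{\lambda_G}(|\theta_j|).
\]
As in the theory of ZJH, the $\lambda_G$ are deterministic. The initial estimators are $\hat\beta_i^{(0)}=\hat\alpha_{\{i\}}$.

\subsection{Clustering and Selection}

Complete linkage starts from singletons and repeatedly merges the two clusters whose largest cross distance is smallest. Ties are broken by a fixed rule. We apply it to the $\hat\beta_i^{(0)}$ with the $\ell_\infty$-distance, and write $\hat\Delta_K$ for the partition with $K$ clusters. Put
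\[
R_K=\sum_{G\in\hat\Delta_K}\|Y_G-X_G\hat\alpha_G\|_2^2,\qquad
\hat s_K=\sum_{G\in\hat\Delta_K}\|\hat\alpha_G\|_0,\qquad
\IC_K=\log\frac{R_K}{NT}+\frac{\omega\hat s_K}{NT}.
\]
The estimator $\hat K$ minimizes $\IC_K$ over $K_{\min}\le K\le K_{\max}$. The mBIC is the case
\[
\omega=\log(NT)\log\log(NT+p).
\]
The further clustering and local search steps of ZJH do not enter their theorems, and we do not study them.

\section{Asymptotic Properties}

\subsection{Notation}

Let $\Go$ be the family of nonempty subsets of true clusters. For $G\in\Go$, let $\alpha_G$ be the common coefficient vector, $S_G$ its support, and $s_G=|S_G|$. Write $s=\max_k s_{G_k}$ and $s_0=\sum_k s_{G_k}$. Let $b$ be the smallest absolute value of a nonzero true coefficient, and let $d_{\min}=\min_{k\ne k'}\|\alpha_{G_k}-\alpha_{G_{k'}}\|_\infty$.

We write $X_{G,j}$ for a column of $X_G$, $X_{G,J}$ for the columns indexed by $J$, and $P_{G,J}$ for the orthogonal projection onto their span. Let $\Sigma_G=X_G^\top X_G/n_G$ and $D_G=\max_{j\notin S_G}\|X_{G,j}\|_2>0$. The matrix norm $\|\cdot\|_\infty$ is the largest absolute row sum. The oracle estimator $\hat\alpha_G^o$ is the least squares estimator supported on $S_G$. With the constant $c$ of Assumption 1, put
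\[
u=\sqrt{c\log p},\qquad \eta=\sqrt{(\log p)/T}.
\]
Limits are taken as $N,T\to\infty$. Conditions imposed on every $G$ are uniform in $G$. We abbreviate ``with probability tending to one'' to w.h.p.

\subsection{Assumptions}

\noindent\textbf{Assumption 1:} The integers $1\le K_{\min}<K_0<K_{\max}$ are fixed. The errors are independent with mean zero and variance $\sigma^2>0$. For all $f\in\mathbb R^{NT}$ and $x>0$,
\begin{equation}\label{tail}
P(|f^\top\epsilon|>\sigma\|f\|_2x)\le 2e^{-a_2x^2}.
\end{equation}
For positive constants $a_1<1$, $a_2$, $c>1/a_2$, $\pi_0$ and $d$, and for every $k$,
\begin{gather*}
p=O((NT)^{a_1}),\qquad p\le |G_k|T,\qquad N^{K_{\max}-K_0}=o(p^{a_2c-1}),\qquad |G_k|\ge\pi_0N,\\
1\le s_{G_k}<p,\qquad s=O(1),\qquad \eta=o(b),\qquad b=O(1),\qquad d_{\min}\ge d .
\end{gather*}

\noindent\textbf{Assumption 2:} There are constants $M_1$ and $C_1$ such that, for $G\in\Go$,
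\[
\max_j\|X_{G,j}\|_2^2\le M_1n_G,\qquad
\|(X_{G,S_G}^\top X_{G,S_G})^{-1}\|_\infty\le C_1/n_G .
\]
If $n_G\ge p$, then also $\lambda_{\min}(\Sigma_G)\ge1/(a-1)$.

\medskip
\noindent\textbf{Assumption 3:} For $G\in\Go$, we have $\sigma uD_G/n_G\le\lambda_G=o(b)$.

\medskip
Assumption 1 gives $p\to\infty$, $\eta\to0$, $Np^{1-a_2c}\to0$ and $p\log p=o(NT)$.

Every condition above, except the lower bound on $\lambda_G$, appears in Assumptions 1 and 2 of ZJH. The lower bound follows from either of their two specifications of the tuning parameter. For their Theorem 1 and Proposition 1, they take
\begin{equation}\label{lower}
\lambda_G=\underline\lambda_G=\frac{(C_{2,G}D_{1,G}+D_G)\,u\sigma}{n_G\{1-C_{2,G}\rho'(c_0b_G)\}}.
\end{equation}
Here $\rho=p_{\lambda_G}/\lambda_G$, $c_0\in(0,1)$, $b_G=\min_{j\in S_G}|\alpha_{G,j}|$ and $D_{1,G}=\max_{j\in S_G}\|X_{G,j}\|_2$. The number $C_{2,G}$ is an upper bound for $\|X_{G,S_G^c}^\top X_{G,S_G}(X_{G,S_G}^\top X_{G,S_G})^{-1}\|_\infty$. The factor in braces lies in $(0,1]$ by their assumptions, so $\underline\lambda_G\ge\sigma uD_G/n_G$. For their Theorem 2, they assume
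\begin{equation}\label{moment}
p/(\lambda_G\sqrt{n_G})^{2l}\to0\quad\text{for some integer }l>0 .
\end{equation}
This gives $\lambda_G\sqrt{n_G}/u\to\infty$, while $D_G\le\sqrt{M_1n_G}$. Our Theorems \ref{t1} and \ref{t2} use Assumption 3 only for the sets that they mention. Thus the results below apply under the hypotheses of ZJH.

\subsection{Main Results}

Assumptions 1--3 are in force throughout this subsection. Let $C_\beta=\sigma\sqrt{cC_1}$.

\begin{theorem}\label{t1}
For large $N,T$ and each fixed $G\in\Go$, with probability at least $1-2p^{1-a_2c}$, the oracle estimator is a strict local minimizer of $Q_G$ and
\[
\|\hat\alpha_G^o-\alpha_G\|_\infty\le C_\beta\sqrt{(\log p)/n_G}.
\]
\end{theorem}

In particular, there is a SCAD estimator that vanishes off $S_G$ and whose error bound depends on $G$ only through its size. This is the weak oracle property of ZJH.

\begin{proposition}\label{p1}
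For large $N,T$, there are initial estimators such that, for every $i$,
\[
P(\|\hat\beta_i^{(0)}-\beta_i\|_\infty\le C_\beta\eta)\ge1-2p^{1-a_2c}.
\]
For these estimators, the event $\mathcal E=\{\max_i\|\hat\beta_i^{(0)}-\beta_i\|_\infty\le C_\beta\eta\}$ holds w.h.p.
\end{proposition}

From now on, the initial estimators may be any for which $\mathcal E$ holds w.h.p.

\begin{proposition}\label{p2}
If $d_{\min}>4C_\beta\eta$, then on $\mathcal E$ the partition $\hat\Delta_{K_0}$ is the true one. Consequently, w.h.p.\ $\hat\Delta_K$ equals the true partition for $K=K_0$, refines it for $K>K_0$, and coarsens it for $K<K_0$.
\end{proposition}

On the true clusters, the choice of local minimizer does not matter.

\begin{theorem}\label{t2}
W.h.p., for every $k$, the oracle estimator $\hat\alpha_{G_k}^o$ is the global minimizer of $Q_{G_k}$ and its only local minimizer.
\end{theorem}

It remains to select $K_0$. In the next theorem, the refitted estimators are arbitrary local minimizers.

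\begin{theorem}\label{t3}
Suppose that $\log p=o(\omega)$ and $\omega=o(NT)$. Then $P(\hat K=K_0)\to1$ under either of the following conditions.
\begin{enumerate}
\item[(a)] The conclusion of Theorem \ref{t1} holds on the selected clusters. That is, for $K_0<K\le K_{\max}$ and $G\in\hat\Delta_K$, we have $\supp\hat\alpha_G\subseteq S_G$ w.h.p., and
\[
\max_{G\in\hat\Delta_K}\sqrt{n_G/\log p}\;\|\hat\alpha_G-\alpha_G\|_\infty=O_p(1).
\]
\item[(b)] $N=o(\omega)$.
\end{enumerate}
\end{theorem}

Since $\log p=O(\log(NT))$, both the mBIC weight and the weight $N\log T$ satisfy the two rate conditions on $\omega$. This gives the following consequence.

\begin{corollary}\label{c1}
The mBIC is consistent under condition (a), and also whenever $N=o(\log T\log\log T)$. The criterion
\[
\log\frac{R_K}{NT}+\frac{\log T}{T}\,\hat s_K
\]
is consistent under Assumptions 1--3 alone.
\end{corollary}

\section{Counterexamples}

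In this section, we show that the extra conditions for mBIC in Corollary \ref{c1} cannot simply be dropped.

\subsection{Example Designs}

Let $N=p=2q\to\infty$ and $T\ge p+2$. There are $K_0=2$ clusters of size $q$, with $\alpha_{G_1}=e_1$ and $\alpha_{G_2}=-e_1$. Take $K_{\min}=1$ and any fixed $K_{\max}\ge3$.

All individuals have the same design $X$. Its first column is $\sqrt{T/2}\,(1,-1,0,\dots,0)^\top$. Its other columns vanish in the first two rows, are centered, and are chosen so that $X^\top X=TI_p$. This is possible because $T-3\ge p-1$. The tuning parameters may be any that satisfy
\[
u/\sqrt{n_G}\le\lambda_G=o(1).
\]

\noindent\textbf{Example 1:} The errors are independent $N(0,1)$ variables.

\medskip
\noindent\textbf{Example 2:} The errors are independent and uniform on $\{-1,1\}$.

\medskip
Both examples satisfy Assumptions 1--3 with $\sigma=1$, $a_2=1/2$ and $c=2K_{\max}$. Every $Q_G$ is strictly convex, so all the estimators are unique.

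\subsection{Results}

\begin{theorem}\label{t4}
We have $P(\hat K=K_0)\to0$ in Example 1 if $\omega=O(N^{3/5})$, and in Example 2 if $\omega\le N/10$. Moreover, if $N\le(\log T)^3$, the tuning parameters can be chosen so that all of Assumptions 1--3 of ZJH hold, with $\lambda_G=\underline\lambda_G$.
\end{theorem}

In Example 1 with $N=2\lceil(\log T)^2\rceil$, the mBIC weight is $O(N^{1/2}\log N)$. Hence Theorem 3 of ZJH fails, although every estimator is the one described in their Theorem 1. In Example 2 with $N=2\lceil6\log T\log\log T\rceil$, the mBIC weight is asymptotic to $N/12$. Hence $o(\cdot)$ cannot be replaced by $O(\cdot)$ in Corollary \ref{c1} or in Theorem \ref{t3}(b).

The reason for the failure is that Theorem \ref{t1} concerns a set fixed before the errors are drawn. When the algorithm splits a true cluster, it groups individuals whose errors point in the same direction. Those errors do not average out, so condition (a) fails.

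\section{Conclusion}

The oracle results of ZJH follow from one expansion of the objective around the oracle estimator. The selection result depends on how much a data-driven split can lower the residual sum of squares. This gain can be of order $N$, so a penalty that works for all the models considered must be at least of that order. Whether a smaller order suffices for complete linkage with Gaussian errors remains open.

\appendix
\section*{Supplementary Material}

\section{Proofs of the Oracle and Recovery Results}

The following lemma is deterministic. It is the argument of Kim et al.\ (2008), written as an identity.

\begin{lemma}\label{l1}
Let $G\in\Go$ and $r=Y_G-X_G\hat\alpha_G^o$. Suppose that
\[
\min_{j\in S_G}|\hat\alpha_{G,j}^o|>a\lambda_G,\qquad
\max_{j\notin S_G}|X_{G,j}^\top r|<n_G\lambda_G .
\]
Then $\hat\alpha_G^o$ is a strict local minimizer of $Q_G$. If $n_G\ge p$, it is the global minimizer and the only local minimizer.
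\end{lemma}

\begin{proof}
Near $\hat\alpha_G^o$, the penalty is constant in the coordinates in $S_G$ and equals $\lambda_G|\theta_j|$ in the others. Also $X_{G,S_G}^\top r=0$. Therefore, for small $h$,
\[
Q_G(\hat\alpha_G^o+h)-Q_G(\hat\alpha_G^o)
=\frac{\|X_Gh\|_2^2}{2n_G}+\sum_{j\notin S_G}\Big(\lambda_G|h_j|-\frac{X_{G,j}^\top r}{n_G}h_j\Big).
\]
The sum is positive unless $h$ is supported on $S_G$. In that case the first term is positive for $h\ne0$, because $X_{G,S_G}$ has full column rank.

If $n_G\ge p$, the bound $\lambda_{\min}(\Sigma_G)\ge1/(a-1)$ makes $Q_G$ convex. A strict local minimizer of a convex function is global and is its only local minimizer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
For $j\in S_G$, the error $\hat\alpha_{G,j}^o-\alpha_{G,j}$ has the form $f_j^\top\epsilon_G$. Here $\|f_j\|_2^2$ is a diagonal entry of $(X_{G,S_G}^\top X_{G,S_G})^{-1}$, so it is at most $C_1/n_G$. For $j\notin S_G$, we have $X_{G,j}^\top r=f_j^\top\epsilon_G$ with $f_j=(I-P_{G,S_G})X_{G,j}$, so $\|f_j\|_2\le D_G$.

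Apply \eqref{tail} to these $p$ linear forms and let $x\uparrow u$. With probability at least $1-2p^{1-a_2c}$,
\[
\|\hat\alpha_G^o-\alpha_G\|_\infty\le C_\beta\sqrt{(\log p)/n_G},\qquad
\max_{j\notin S_G}|X_{G,j}^\top r|<\sigma uD_G\le n_G\lambda_G .
\]
Eventually $b-C_\beta\eta>a\lambda_G$, so Lemma \ref{l1} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1} and Theorem \ref{t2}]
For the proposition, apply Theorem \ref{t1} to the $N$ singletons and use $Np^{1-a_2c}\to0$. For the theorem, apply the preceding proof to the $K_0$ true clusters. They satisfy $n_G\ge p$, so the last assertion of Lemma \ref{l1} holds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
On $\mathcal E$, distances within a true cluster are at most $2C_\beta\eta$, and distances between true clusters exceed $2C_\beta\eta$. Suppose that there are more than $K_0$ current clusters, all in $\Go$. Two of them lie in the same true cluster, so the next merge also takes place within a true cluster. By induction, all members of $\hat\Delta_{K_0}$ are in $\Go$, and so it is the true partition. The rest follows because $\eta\to0$ and the partitions are nested.
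\end{proof}

\section{Proof of Theorem \ref{t3}}

Let $E=\|\epsilon\|_2^2$. By \eqref{tail}, the errors have bounded fourth moments, so $E/(NT)\to\sigma^2$ in probability. We work on the events of Proposition \ref{p2} and Theorem \ref{t2}. There $R_{K_0}\le E$ and $\hat s_{K_0}\le s_0$, so
\begin{equation}\label{compare}
NT(\IC_K-\IC_{K_0})\ge NT\log(R_K/E)+\omega(\hat s_K-s_0).
\end{equation}
It suffices to show that the right side is positive w.h.p.\ for each $K\ne K_0$.

For $G\in\Go$, $\theta\in\mathbb R^p$ and $J\supseteq\supp(\theta-\alpha_G)$, put $v=X_G(\theta-\alpha_G)$. Then
\begin{equation}\label{basic}
\|Y_G-X_G\theta\|_2^2-\|\epsilon_G\|_2^2
=\|v\|_2^2-2v^\top P_{G,J}\epsilon_G
\ge\tfrac12\|v\|_2^2-2\|P_{G,J}\epsilon_G\|_2^2 .
\end{equation}

\subsection{Too Few Clusters}

If $K<K_0$, two true clusters share a fitted vector. That vector is at distance at least $d/2$ from one of their coefficient vectors. Sum \eqref{basic} over the true clusters with $J=\{1,\dots,p\}$. Each squared projection has mean at most $\sigma^2p$, so the eigenvalue bound gives
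\[
R_K-E\ge\frac{\pi_0d^2}{8(a-1)}NT-O_p(p).
\]
Thus $\log(R_K/E)$ exceeds a positive constant w.h.p. Since $\omega s_0=o(NT)$, the right side of \eqref{compare} is positive.

\subsection{Too Many Clusters}

Let $K>K_0$. We claim that
\begin{equation}\label{claim}
\hat s_K\ge s_0+1\ \text{ w.h.p.},\qquad
(E-R_K)_+=o_p(\min\{\omega\hat s_K,\,NT\}).
\end{equation}
Given the claim, $R_K\ge\sigma^2NT/2$ w.h.p. Since $\log(R_K/E)\ge-(E-R_K)_+/R_K$, the right side of \eqref{compare} is at least
\[
\omega\hat s_K\Big\{\frac1{s_0+1}-o_p(1)\Big\}.
\]
This is positive w.h.p., because $s_0$ is bounded. It remains to prove \eqref{claim}.

\medskip
\noindent\emph{Under condition (a).} The estimation errors are $O_p(\eta)=o_p(b)$. Hence w.h.p.\ each $\hat\alpha_G$ has support exactly $S_G$, with nonzero entries larger than $a\lambda_G$ in absolute value. This gives $\hat s_K\ge s_0+1$. The penalty is locally constant in those entries, so $\hat\alpha_G$ solves the normal equations on $S_G$. By Pythagoras' theorem,
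\[
E-R_K=\sum_{G\in\hat\Delta_K}\|X_G(\hat\alpha_G-\alpha_G)\|_2^2
\le M_1s^2\sum_{G\in\hat\Delta_K}n_G\|\hat\alpha_G-\alpha_G\|_\infty^2=O_p(\log p).
\]
This proves \eqref{claim}, and with it part (a).

\medskip
\noindent\emph{Under condition (b).} We first count coefficients. By \eqref{tail}, w.h.p.\ $\|X_i^\top\epsilon_i\|_\infty\le\sigma u\sqrt{M_1T}$ for all $i$. Then $\|X_G^\top\epsilon_G\|_\infty/n_G\le\sigma u\sqrt{M_1/T}$ for all $G$ simultaneously. Since the penalty is $\lambda_G$-Lipschitz, every local minimizer satisfies $\|X_G^\top(Y_G-X_G\hat\alpha_G)\|_\infty\le n_G\lambda_G$. For $G\in\Go$ and $\delta=\hat\alpha_G-\alpha_G$, it follows that
\[
\|\Sigma_G\delta\|_\infty\le\tau:=\max_{H\in\Go}\lambda_H+\sigma u\sqrt{M_1/T}=o(b).
\]
This has two consequences for large $N,T$.
\begin{itemize}
\item We have $\hat\alpha_G\ne0$. Otherwise $\delta$ is supported on $S_G$, and Assumption 2 gives $b\le\|\delta\|_\infty\le C_1\tau$.
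\item If $n_G\ge p$, then $\|\hat\alpha_G\|_0\ge s_G$. Otherwise $\|\delta\|_2\ge b$ and $\|\delta\|_0\le2s$, which contradicts $\|\delta\|_2^2/(a-1)\le\delta^\top\Sigma_G\delta\le\tau\sqrt{2s}\,\|\delta\|_2$.
\end{itemize}
The largest piece of each true cluster eventually has $n_G\ge\pi_0NT/K_{\max}\ge p$. These $K_0$ pieces contribute at least $s_0$ coefficients, and each other piece contributes at least one. Hence $\hat s_K\ge s_0+1$.

We bound $E-R_K$ by a standard covering argument. The unit sphere of a subspace of dimension at most $m$ has a $1/2$-net with at most $5^m$ points (Vershynin, 2018, Corollary 4.2.13). The norm of a vector in the subspace is at most twice its largest inner product with a net point. Define $x_m>0$ by $a_2x_m^2=N\log2+m\log(5p^2)$. By \eqref{tail}, the probability that $\|P_{G,J}\epsilon_G\|_2>2\sigma x_{|J|}$ for some $G$ and some nonempty $J$ is at most
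\[
\sum_{m\ge1}2^Np^m5^m\cdot2e^{-a_2x_m^2}=2\sum_{m\ge1}p^{-m}\to0 .
\]
Now sum \eqref{basic} over $G\in\hat\Delta_K$ with $J=S_G\cup\supp\hat\alpha_G$. For a constant $C'$, we obtain w.h.p.
\[
E-R_K\le C'(N+\hat s_K\log p).
\]
The right side is $o(\omega\hat s_K)$ by the assumptions on $\omega$. It is $o(NT)$ because $\hat s_K\le K_{\max}p$. This proves \eqref{claim} and part (b). \qed

\section{Proof of Theorem \ref{t4}}

\subsection{Reduction to One Dimension}

Put $Z_i=(\epsilon_{i1}-\epsilon_{i2})/\sqrt2$, and write $\bar Z_G$ for the mean over $G$. For $G\in\Go$,
\[
\hat\alpha_G^o=\alpha_G+\frac{\bar Z_G}{\sqrt T}e_1,\qquad
\|Y_G-X_G\hat\alpha_G^o\|_2^2=\|\epsilon_G\|_2^2-|G|\bar Z_G^2 .
\]
By Theorem \ref{t1} and uniqueness, w.h.p.\ $\hat\beta_i^{(0)}=\beta_i+Z_ie_1/\sqrt T$ and $|Z_i|\le u$ for all $i$. Consider the hierarchy computed from the points $\beta_i+Z_ie_1/\sqrt T$. It is a function of $Z=(Z_i)$ alone, and w.h.p.\ it is the hierarchy that the algorithm produces. By Proposition \ref{p2}, its three-cluster partition keeps one true cluster and splits the other into sets $A$ and $B$. This split is the result of complete linkage on the $Z_i$ of that cluster.

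We check the conditions of Lemma \ref{l1} for $G=A,B$. The first holds because $1-u/\sqrt T>a\lambda_G$ eventually. For $j\ge2$, orthogonality gives $X_{G,j}^\top r=X_{G,j}^\top\epsilon_G$. This involves only errors with $t\ge3$, which are independent of $Z$. Conditionally on $Z$, the bound \eqref{tail} therefore gives the second condition for both sets, with probability at least $1-4p^{1-a_2c}$.

Together with Theorem \ref{t2}, this shows that w.h.p.\ all the fits for $K=2,3$ are oracle fits. Hence $\hat s_2=2$, $\hat s_3=3$, and
\[
W:=R_2-R_3=\frac{|A||B|}{q}(\bar Z_B-\bar Z_A)^2 .
\]
Since $\log(R_2/R_3)\ge W/R_2\ge W/E$,
\begin{equation}\label{gain}
NT(\IC_2-\IC_3)\ge(1+o_p(1))W-\omega .
\end{equation}
It remains to bound $W$ from below.

\subsection{Example 1}

\begin{lemma}\label{l2}
Apply complete linkage to distinct real numbers with range $\ell$ and largest consecutive gap $g$. Each of the last two clusters consists of consecutive points and has diameter at least $(\ell-7g)/4$.
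\end{lemma}

\begin{proof}
By induction, clusters consist of consecutive points and only neighbors merge. Indeed, the linkage distance between two such clusters is the diameter of their union.

Suppose that $U$ merges with $V$ while $V'$ is the neighbor of $V$ on the other side. Then $\diam(U\cup V)\le\diam(V\cup V')$, and so
\begin{equation}\label{neighbor}
\diam U\le\diam V'+g .
\end{equation}
Let the last two clusters be $A<B$, and put $z=\diam B$. By symmetry, it suffices to show that $\ell\le4z+7g$. This is clear if $A$ is a singleton.

Otherwise $A$ was formed from clusters $U<V$. At that time the right neighbor of $V$ lay in $B$, so \eqref{neighbor} gives $\diam U\le z+g$. If $V$ is not a singleton, it was formed from $V_1<V_2$, whose outer neighbors lay in $U$ and in $B$. Then \eqref{neighbor} gives $\diam V_1\le z+g$ and $\diam V_2\le\diam U+g\le z+2g$. In either case $\diam V\le2z+4g$. Therefore
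\[
\ell\le(z+g)+g+(2z+4g)+g+z=4z+7g .\qedhere
\]
\end{proof}

The $Z_i$ are independent standard normal variables. Put $L=\sqrt{2\log q}$. We use $qP(|Z_1|>L)\to0$ and $P(Z_1>xL)=q^{-x^2+o(1)}$ for fixed $x>0$. The following statements hold w.h.p.\ in both true clusters.
\begin{enumerate}
\item All the $Z_i$ lie in $[-L,L]$.
\item Each of the 100 intervals of length $L/50$ that tile $[-L,L]$ contains some $Z_i$. Indeed, each has probability at least $q^{-0.98^2+o(1)}$.
\item At least $q^{0.65}$ of the $Z_i$ exceed $0.58L$, and at least $q^{0.65}$ lie below $-0.58L$. This follows from Chebyshev's inequality and $1-0.58^2>0.65$.
\item The mean of the $Z_i$ is $o(1)$. The means of the positive and of the negative $Z_i$ are $\pm\sqrt{2/\pi}+o(1)$.
\end{enumerate}
By statement 2, $g\le L/25$ and $\ell\ge2L-L/25$. Label the two pieces so that $A<B$. By Lemma \ref{l2}, both have diameter at least $0.42L$. By statement 1, $B$ then contains every point above $0.58L$, and $A$ contains every point below $-0.58L$. Statement 3 now gives $|A|,|B|\ge q^{0.65}$.

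If all the points of $B$ are positive, then $\bar Z_B$ is at least the mean of the positive points, while $\bar Z_A$ is at most the mean of the whole cluster. Otherwise all the points of $A$ are negative, and the symmetric statement holds. In both cases, statement 4 gives $\bar Z_B-\bar Z_A\ge1/2$ eventually.

Thus $W\ge q^{0.65}/8$ w.h.p. If $\omega=O(N^{3/5})$, then \eqref{gain} gives $\IC_3<\IC_2$ w.h.p.

\subsection{Example 2}

Here $Z_i$ takes the values $-\sqrt2,0,\sqrt2$ with probabilities $1/4,1/2,1/4$. W.h.p.\ each value occurs at least $q/5$ times in each true cluster. Equal points merge first, and the next merge within a cluster joins adjacent values. Hence $|A|,|B|\ge q/5$ and $|\bar Z_B-\bar Z_A|\ge\sqrt2$. It follows that $W\ge8q/25=0.16N$. If $\omega\le N/10$, then \eqref{gain} gives $\IC_3<\IC_2$ w.h.p.

\subsection{Verification of the Original Assumptions}

Let $N\le(\log T)^3$. In the notation of ZJH, take $C_{1,G}=1/n_G$, $C_{2,G}=\log n_G$, $C=c_0=1/2$ and $u_m=u$. The value of $C_{2,G}$ is admissible, because the norm that it bounds is zero. For every nonempty $G$, set
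\[
\lambda_G=(1+\log n_G)\,u/\sqrt{n_G}.
\]
Since $u^2=O(\log\log T)$, we eventually have $\log T\le\lambda_G\sqrt{n_G}\le(\log n_G)^2$. Beyond our Assumptions 1--3, ZJH impose three groups of conditions.

\emph{Sizes and design.} They require $\log N=o(T)$, cluster proportions bounded away from one, and bounded coefficients. They also require $\|Y_G\|_2^2/n_G=O_p(1)$, $\lambda_{\max}(\Sigma_G)=O(1)$, and a positive lower bound on $n_G^{(1-c_1)/2}b$ for some $c_1\in(0,1)$. All of these are immediate, since $\Sigma_G=I_p$ and $b=1$.

\emph{Tuning rates.} They require $\lambda_G\sqrt{n_G}\to\infty$, $\lambda_Gn_G^{a_1/2}\to0$, and $\lambda_G=o(n_G^{-(1-c_1+c_3)/2})$ with $0<c_3<c_1$. The bounds above give these for all admissible $a_1,c_1,c_3$. Condition \eqref{moment} holds with $l=2$, because $p/(\log T)^4\to0$.

\emph{Penalty shape.} Eventually $a\lambda_G<1/2$, so $\rho'$ vanishes on a neighborhood of $[1/2,\infty)$. Hence \eqref{lower} gives exactly our $\lambda_G$. ZJH bound $C_{2,G}$ by $C/\rho'(c_0b)$. They bound $u$ by a positive quantity divided by the largest concavity of $\rho$ within $(1-c_0)b_G$ of the nonzero coefficients. Both denominators vanish, so both bounds are infinite, as they are in every model with $\lambda_G=o(b)$. Finally, they require $\underline\lambda_G\le\overline\lambda_G$, and here their definition of $\overline\lambda_G$ reduces to
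\[
p'_{\overline\lambda_G}(1/2)=1/2-u/\sqrt{n_G}>0 .
\]
A solution exists by continuity, and it exceeds $1/(2a)>\lambda_G$. \qed

\medskip
The growth of $C_{2,G}$ is forced by the original assumptions. If it were bounded, \eqref{lower} would give $\lambda_G\sqrt{n_G}=O(\sqrt{\log p})$, which contradicts \eqref{moment}. If one drops \eqref{moment} and takes $C_{2,G}=0$, then $\lambda_G=u/\sqrt{n_G}$, and the inconsistency in Theorem \ref{t4} still holds.

\begin{thebibliography}{99}
\bibitem{aw} Arora, P. and Wagle, R. (2026). Partial homogeneity in staggered difference-in-differences. arXiv:2608.08047.
\bibitem{fl} Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96, 1348--1360.
\bibitem{gbw} Gao, L. L., Bien, J. and Witten, D. (2024). Selective inference for hierarchical clustering. \emph{J. Amer. Statist. Assoc.} 119, 332--342.
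\bibitem{h} Hartigan, J. A. (1978). Asymptotic distributions for clustering criteria. \emph{Ann. Statist.} 6, 117--131.
\bibitem{kco} Kim, Y., Choi, H. and Oh, H.-S. (2008). Smoothly clipped absolute deviation on high dimensions. \emph{J. Amer. Statist. Assoc.} 103, 1665--1673.
\bibitem{lszz} Liu, R., Shang, Z., Zhang, Y. and Zhou, Q. (2020). Identification and estimation in panel models with overspecified number of groups. \emph{J. Econometrics} 215, 574--590.
\bibitem{lf} Lv, J. and Fan, Y. (2009). A unified approach to model selection and sparse recovery using regularized least squares. \emph{Ann. Statist.} 37, 3498--3528.
\bibitem{n} Nishi, M. (2025). K-means panel data clustering in the presence of small groups. arXiv:2508.15408.
\bibitem{ssp} Su, L., Shi, Z. and Phillips, P. C. B. (2016). Identifying latent structures in panel data. \emph{Econometrica} 84, 2215--2264.
\bibitem{v} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
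\bibitem{wz} Wang, W. and Zhu, Z. (2024). Homogeneity and sparsity analysis for high-dimensional panel data models. \emph{J. Bus. Econom. Statist.} 42, 26--35.
\bibitem{zjh} Zhu, J., Jin, X. and Han, Y. (2026). Homogeneity pursuit of panel data with sparsity. arXiv:2610.40193.
\end{thebibliography}

\end{document}
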